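# Multi-Agent Off-Policy TD Learning: Optimal Sample Complexity and Tight Bounds on Communicated Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study off-policy evaluation by $M$ networked agents that share one Markovian trajectory but keep their actions, policies and rewards local. The decentralized TDC algorithms of Chen, Zhou and Chen reach mean square error $\epsilon$ with $\mathcal O(\epsilon^{-1}\ln\epsilon^{-1})$ samples. Their number of communication rounds grows with $\ln\epsilon^{-1}$, and they transmit real numbers for every sample. We determine how much communication the problem requires. Let $\rho_{\max}$ bound the global importance sampling ratio, let $\tau$ be the mixing time, and let $D$ be the network diameter. We develop two algorithms based on decentralized rejection sampling, both using $\mathcal O((\rho_{\max}+\tau)/\epsilon)$ samples. The first stops after $7D$ rounds. The second takes $\mathcal O(D\log^*\rho_{\max})$ rounds and, on any fixed network, sends $\mathcal O(\rho_{\max}^{1-1/M}/\epsilon)$ bits. We then prove that every algorithm needs $\Omega((\rho_{\max}+\tau)/\epsilon)$ samples, $D$ rounds and $\Omega(\rho_{\max}^{1-1/M}/\epsilon)$ bits. The bit lower bound has a universal constant and holds however many samples and rounds are allowed.

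## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), several agents act on a common environment and talk only to their neighbors in a network. Policy evaluation asks them to estimate the value function of a joint target policy. In the off-policy case, their data come from a different behavior policy.

For a single agent this task is well understood. TD with gradient correction (TDC) [3] converges off-policy, and mean square error $\epsilon$ is attainable with $\mathcal O(1/\epsilon)$ Markovian samples [4, 5].

With several agents, each sample must be weighted by the product of all local importance sampling ratios, and no agent knows this product. Chen, Zhou and Chen [1, 2] synchronize it for every sample and run mini-batch TDC. In [1] they obtain $\mathcal O(\epsilon^{-1}\ln\epsilon^{-1})$ samples, with $\mathcal O(M\ln\epsilon^{-1})$ rounds under exact synchronization and $\mathcal O(\ln^2\epsilon^{-1})$ rounds under inexact synchronization. To our knowledge, [1, 2] give the best published guarantees for this setting.

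Rounds alone do not measure the cost of communication. A synchronization round in [1] carries a batch of $\Theta(1/\epsilon)$ real numbers, and with unrestricted messages all data could be moved to one node in $D$ rounds. This leads to two questions.

- *Q1: Can the agents attain the optimal numbers of samples and rounds without computing the global ratio of most samples?*
- *Q2: How many bits must any algorithm exchange, as a function of the accuracy and of the mismatch between the policies?*

We answer Q1 affirmatively, and we answer Q2 up to a constant factor on every fixed network.

### 1.1 Our Contributions

The table omits the conditioning of the problem and additive logarithmic terms. The rows for [1] also hide $\rho_{\max}$ and the mixing time. The batch size in [1] contains $\rho_{\max}^2$ *multiplied* by the mixing parameter.

| | Samples | Rounds | Total communication |
|---|---|---|---|
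| [1], exact ratios | $\epsilon^{-1}\ln\epsilon^{-1}$ | $M\ln\epsilon^{-1}$ | at least $M$ reals per sample |
| [1], inexact ratios | $\epsilon^{-1}\ln\epsilon^{-1}$ | $\ln^2\epsilon^{-1}$ | at least $M$ reals per sample |
| Algorithm 1 | $(\rho_{\max}+\tau)/\epsilon$ | $7D$ | $M\ln^2(M\rho_{\max})\,\rho_{\max}^{1-1/M}/\epsilon$ bits |
| Algorithm 2 | $(\rho_{\max}+\tau)/\epsilon$ | $D\log^*\rho_{\max}$ | $M^6\rho_{\max}^{1-1/M}/\epsilon$ bits |
| Lower bound | $(\rho_{\max}+\tau)/\epsilon$ | $D$ | $\rho_{\max}^{1-1/M}/\epsilon$ bits |

- **Algorithms.** The agents jointly accept each sample with probability proportional to its global ratio. A product can be large only if some factor is large, so local tests rule out most samples when $\rho_{\max}^{1/M}$ is large. We need no lower bound on the ratios and no shared randomness. The leading term in the number of bits does not depend on the mixing time.
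- **Lower bounds.** Our main result is the $\Omega(\rho_{\max}^{1-1/M}/\epsilon)$ bit lower bound for arbitrary interactive protocols. It follows from a new bound on the Fisher information in an $M$-party transcript. With binary actions, uniform behavior policies and deterministic target policies, it gives $\Omega(2^M/\epsilon)$ bits, even when samples are free.
- **Conditioning.** The upper and lower bounds also agree in their dependence on the scale and conditioning of the projected Bellman equation.

### 1.2 Related Works

**Centralized policy evaluation.** Sharp $\mathcal O(1/n)$ bounds for Markovian linear and two timescale stochastic approximation appear in [4, 5, 6]. Removing the logarithm from the sample complexity is therefore not new for a single agent. Our local solvers are least-squares TD (LSTD) [7] and TDC.

**Decentralized policy evaluation.** The journal version [2] of [1] makes the network dependence explicit. It uses $\mathcal O\big(M\ln\epsilon^{-1}/(\epsilon(1-\sigma_2)^2)\big)$ samples, where $1-\sigma_2$ is the spectral gap. Local updates reduce the number of rounds in on-policy evaluation [8]. One-shot averaging, which we also use, was analyzed for on-policy agents with independent trajectories in [9]. Quantized TD for one agent and a server is studied in [10]. The product of private ratios does not arise in [8, 9, 10].

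**Communication complexity.** The closest lower bounds concern two parties. Hadar, Liu, Polyanskiy and Shayevitz [11] showed that estimating a correlation costs $\Theta(1/\epsilon)$ bits. Liu [12] treated biased Bernoulli pairs and showed that an iterated-logarithmic number of rounds removes a logarithmic factor. For $M=2$, our bit lower bound is a policy evaluation form of these results. Grouping $M$ agents into two parties, however, cannot give more than $\sqrt{\rho_{\max}}/\epsilon$.

The exponent $1-1/M$ appeared in the work of Dershowitz, Oshman and Roth [13] on set disjointness under product distributions, a decision problem with a fixed input length. Our proof uses Jayram's Hellinger inequality [14], the forward and backward conditioning of direct-sum arguments [15], and a variant of the correlation shift in [11]. The filters in Algorithm 2 adapt protocols for sparse disjointness and intersection [16, 17, 18].

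## 2 Policy Evaluation in Multi-Agent RL

We use the model of [1]. There are $M\ge2$ agents on an undirected graph of diameter $D$, and all state and action spaces are finite. In state $s_t$, the agents independently draw actions $a_t^{(m)}\sim\pi_b^{(m)}(\cdot|s_t)$. The next state is $s_{t+1}\sim P(\cdot|s_t,a_t)$, and agent $m$ receives $R_t^{(m)}=R^{(m)}(s_t,a_t,s_{t+1})$. Each agent observes the states and its own actions and rewards. It knows its behavior policy $\pi_b^{(m)}$ and its target policy $\pi^{(m)}$. The local and global ratios are

$$\rho_t^{(m)}=\frac{\pi^{(m)}(a_t^{(m)}|s_t)}{\pi_b^{(m)}(a_t^{(m)}|s_t)},\qquad \rho_t=\prod_{m=1}^M\rho_t^{(m)}.$$

Let $\gamma\in(0,1]$ be the discount factor, let $\phi_t=\phi(s_t)\in\mathbb R^d$ be the features, and let $\overline R_t=\frac1M\sum_mR_t^{(m)}$. With expectations under the stationary behavior chain, define

$$A=\mathbb E[\rho_t\phi_t(\gamma\phi_{t+1}-\phi_t)^\top],\qquad b=\mathbb E[\rho_t\overline R_t\phi_t],\qquad C=-\mathbb E[\phi_t\phi_t^\top].$$

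The target is the TD fixed point $\theta^*=-A^{-1}b$. An algorithm is *$\epsilon$-accurate* if the output $\widehat\theta^{(m)}$ of every agent satisfies $\mathbb E\|\widehat\theta^{(m)}-\theta^*\|^2\le\epsilon$.

**Cost of an algorithm.** The sample complexity is the length $n$ of the trajectory. In one round, each agent may send a binary string to each neighbor, computed from what that agent knows. As usual, timing carries no free information. Formally, each message belongs to a prefix-free set determined by the earlier messages in the network, the states and any shared randomness. A silent link corresponds to the set containing only the empty string. Numbers of bits are expected message lengths.

## 3 Decentralized Rejection Sampling for Off-Policy Evaluation

### 3.1 Centralized Rejection Sampling

Suppose $\rho_t\le H$. A learner who sees everything can collect $HN$ samples and accept sample $t$ with probability $\rho_t/H$. About $N$ samples survive. Their actions follow the target policy, so they need no weights. In a network, it therefore suffices for the agents to agree on the accepted set.

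### 3.2 Decentralized Rejection Sampling

Fix a root and a breadth-first spanning tree. A sweep up or down the tree takes at most $D$ rounds. Given $\rho_{\max}$ and $\tau$ from Section 4 and an integer $N\ge1$, set

$$K=\lceil e\rho_{\max}\rceil,\qquad L=\lceil\log_2K\rceil,\qquad H=2^{\lceil\log_2\max(K,\tau)\rceil},\qquad n=HN.$$

**Rounding.** Agent $m$ randomly rounds $\rho_t^{(m)}$ to an adjacent point $\widetilde\rho_t^{(m)}$ of the grid $\{0\}\cup\{e^{j/M}:j=0,1,\dots\}$. The roundings are unbiased and independent. Put $\widetilde\rho_t=\prod_m\widetilde\rho_t^{(m)}$. Lemma F.1 shows that $\widetilde\rho_t\le K$.

**Acceptance.** The root broadcasts a short seed that defines pairwise independent *levels* $i_0,\dots,i_{n-1}$, each uniform on $\{1,\dots,H\}$. It also privately draws independent variables $F_t$, uniform on $(0,1)$. The accepted set is

$$\mathcal T=\{t:\widetilde\rho_t\ge i_t-F_t\}.\tag{1}$$

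**Local tests.** Call $t$ *live* if $i_t\le K$, and let $\ell_t=(i_t/2)^{1/M}$. For each integer $j$, agent $m$ can compute on its own

$$\mathcal X_j^{(m)}=\{t\text{ live}:\widetilde\rho_t^{(m)}\ge2^j\ell_t\}.$$

Lemma F.1 shows that $\mathcal T$ is contained in each of the candidate sets

$$\mathcal U_1=\bigcup_m\mathcal X_0^{(m)},\qquad \mathcal U_2=\bigcup_{m\ne m'}\ \bigcup_{j=0}^{L}\big(\mathcal X_j^{(m)}\cap\mathcal X_{-j-1}^{(m')}\big).$$

> **Algorithm 1 (one-pass selection).**
> 1. Collect $n$ samples and round the local ratios. The root broadcasts the seed.
> 2. Form $\mathcal U=\mathcal U_1$ by taking unions up the tree, and broadcast it.
> 3. For $t\in\mathcal U$, multiply the rounded ratios up the tree. The root broadcasts $\mathcal T$.
> 4. Agent $m$ computes $\widehat A=\frac1N\sum_{t\in\mathcal T}\phi_t(\gamma\phi_{t+1}-\phi_t)^\top$ and $\widehat b^{(m)}=\frac1N\sum_{t\in\mathcal T}R_t^{(m)}\phi_t$.
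> 5. Round each coordinate of $\widehat b^{(m)}$ to the nearest multiple of $R/\sqrt{dN}$, with $R$ as in Assumption 4. Add these vectors up the tree and broadcast the sum. Let $\widetilde b$ be their average.
>
> **Output:** the projection $\widehat\theta$ of $-\widehat A^\dagger\widetilde b$ onto the ball of radius $R$, where $\dagger$ denotes the pseudoinverse.

Naming a candidate costs about $L$ bits. The second algorithm uses hashed messages to discard most indices before naming them.

> **Algorithm 2 (interactive selection).** Perform step 1. In parallel for all $m\ne m'$ and $0\le j\le L$, compute $\mathcal X_j^{(m)}\cap\mathcal X_{-j-1}^{(m')}$ by the protocol of Lemma F.3 with $g=2j$, routing messages along the tree. Then perform steps 2–5 with $\mathcal U=\mathcal U_2$ and output $\widehat\theta$.

As in [1], no action, policy or individual reward is transmitted. Messages depend on the data only through the local ratios and one $d$-dimensional aggregate per agent. We make no formal privacy claim.

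## 4 Finite-Time Analysis and Lower Bounds

Let $\mu$ be the stationary distribution of the behavior chain, and let $\pi$ and $\pi_b$ denote the joint policies. The initial state is arbitrary.

**Assumption 1.** For some $\tau\ge1$, $\ \sum_{k\ge0}\sup_s d_{TV}\big(\mathbb P(s_k\in\cdot\,|s_0=s),\mu\big)\le\tau$.

**Assumption 2.** The smallest singular value of $A$ is at least $\lambda\in(0,1)$.

**Assumption 3.** $\|\phi(s)\|\le1$ for all $s$.

**Assumption 4.** $|R^{(m)}|\le R$ for all $m$, $\|\theta^*\|\le R$, and $\pi(a|s)\le\rho_{\max}\pi_b(a|s)$ for some $\rho_{\max}\ge2$.

**Assumption 5.** The graph is connected.

These follow from Assumptions 1–5 of [1]. The mixing bound $\nu\delta^k$ used there gives $\tau=\max\{1,\nu/(1-\delta)\}$. If rewards are bounded by $R_{\max}$, then $R=R_{\max}/\lambda$ is always valid.

Unless stated otherwise, $\mathcal O(\cdot)$ hides only universal constants. We write $\log^*$ for the iterated logarithm and set

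$$N_\epsilon=\frac{R^2}{\lambda^2\epsilon},\qquad \Gamma=d\ln(MdN)+\ln\tau.$$

### 4.1 Finite-Time Analysis of Algorithm 1

**Theorem 1.** *Let Assumptions 1–5 hold. For every $N\ge1$, Algorithm 1 uses $\mathcal O((\rho_{\max}+\tau)N)$ samples and at most $7D$ rounds. All agents output the same $\widehat\theta$, and*

$$\mathbb E\|\widehat\theta-\theta^*\|^2\le\frac{2560R^2}{\lambda^2N}.\tag{2}$$

*The number of bits on each link is $\mathcal O\big(\rho_{\max}^{1-1/M}N\ln\rho_{\max}\ln(M\rho_{\max})+\Gamma\big)$.*

The bound (2) has no burn-in condition and no consensus error. Slow mixing increases the number of samples. It leaves the expected number of live samples unchanged, which is why it affects the communication only through the seed.

### 4.2 Finite-Time Analysis of Algorithm 2

**Theorem 2.** *Let Assumptions 1–5 hold. Algorithm 2 uses the same samples and returns the same output as Algorithm 1. It takes $\mathcal O(D\log^*\rho_{\max})$ rounds, and the number of bits on each link is $\mathcal O\big(M^5\rho_{\max}^{1-1/M}N+\Gamma\big)$.*

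Substituting $N=\lceil2560N_\epsilon\rceil$ in the two theorems gives the complexities.

**Proposition 1.** *For $\epsilon\le R^2$, both algorithms are $\epsilon$-accurate with $\mathcal O((\rho_{\max}+\tau)N_\epsilon)$ samples and a number of rounds independent of $\epsilon$. Each link carries $\mathcal O(\chi\rho_{\max}^{1-1/M}N_\epsilon+\Gamma)$ bits, where $\chi=\ln\rho_{\max}\ln(M\rho_{\max})$ for Algorithm 1 and $\chi=M^5$ for Algorithm 2.*

Step 4 costs $\mathcal O(d^2)$ operations per accepted sample. The $\mathcal O(d)$ cost of TDC can be kept as follows. Split the trajectory into consecutive batches of $HN_k$ samples, $0\le k<T$. Select their accepted sets $\mathcal T_k$ in parallel, with independent randomness. Starting from zero, agent $m$ then runs, without communication,

$$\begin{aligned}\theta_{k+1}^{(m)}&=\theta_k^{(m)}+\frac\alpha{N_k}\sum_{t\in\mathcal T_k}\big(\delta_t^{(m)}\phi_t-\gamma\phi_{t+1}\phi_t^\top w_k^{(m)}\big),\\ w_{k+1}^{(m)}&=w_k^{(m)}+\frac\beta{N_k}\sum_{t\in\mathcal T_k}\big(\delta_t^{(m)}-\phi_t^\top w_k^{(m)}\big)\phi_t,\end{aligned}\tag{3}$$

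where $\delta_t^{(m)}=R_t^{(m)}+(\gamma\phi_{t+1}-\phi_t)^\top\theta_k^{(m)}$. The vectors $\theta_T^{(m)}$ are rounded coordinatewise to the nearest multiples of $\sqrt{\epsilon/d}$ and averaged once over the tree.

**Proposition 2.** *Let Assumptions 1–5 hold and let $\epsilon\le1/2$. There are constant step sizes, geometrically growing $N_k$ and $T=\mathcal O(\ln\epsilon^{-1})$ for which this TDC variant is $\epsilon$-accurate. It satisfies the bounds of Proposition 1 with $1/\epsilon$ in place of $N_\epsilon$ and $d\ln(Md/\epsilon)+T\ln\tau$ in place of $\Gamma$. Here the hidden constants depend only on $A$, $C$ and $R$.*

### 4.3 Lower Bounds

**Theorem 3.** *Fix a connected graph with $M\ge2$ agents, and fix $\rho_{\max}\ge2$, $\tau\ge1$, $\lambda\in(0,1)$, $R>0$ and $\epsilon\le10^{-5}R^2$. Suppose an algorithm is $\epsilon$-accurate on all instances that satisfy Assumptions 1–5 and have two states, at most two actions per agent, and $d=1$. Then:*

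*(a) it uses at least $(\rho_{\max}+\tau)N_\epsilon/5000$ samples;*

*(b) it uses at least $D$ rounds;*

*(c) whatever its numbers of samples and rounds, on some instance its total number of bits is at least*

$$10^{-6}\,\rho_{\max}^{1-1/M}\,N_\epsilon.$$

*These bounds hold even if the agents share randomness and know each other's policies.*

Consider a fixed network and instances of dimension at most $d$, with $\epsilon$ small enough that $\Gamma$ is of lower order. Theorems 2 and 3 show that the minimax complexities are

$$\Theta\Big(\frac{(\rho_{\max}+\tau)R^2}{\lambda^2\epsilon}\Big)\ \text{samples}\qquad\text{and}\qquad\Theta\Big(\frac{\rho_{\max}^{1-1/M}R^2}{\lambda^2\epsilon}\Big)\ \text{bits}.$$

Algorithm 2 attains both at once. By contrast, on-policy agents can accept every sample and need only step 5, whose cost is logarithmic in $1/\epsilon$. Off-policy evaluation is thus exponentially more expensive in bits.

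## 5 Conclusion

We have determined the numbers of samples, rounds and bits needed for multi-agent off-policy evaluation with linear features. The sample and round complexities are tight up to universal constants. The bit complexity is tight up to a factor polynomial in $M$. We have not determined that factor, nor whether the $\log^*\rho_{\max}$ overhead in rounds is necessary for the optimal number of bits. Our algorithms use a spanning tree, so time-varying networks also remain open.

# Appendix

## A Notations and Encodings

Write $Q=NK^{1-1/M}$. Since $\rho_{\max}\ge2$, we have $K\ge6$ and $L\ge3$.

**Seed.** Identify the times $0,\dots,n-1$ with distinct elements of the field of size $2^{\lceil\log_2n\rceil}$. The seed consists of two independent uniform field elements $u,v$. The first $\log_2H$ bits of $ut+v$ give $i_t-1$. The levels are then uniform and pairwise independent, and the seed has $2\lceil\log_2n\rceil$ bits. Every agent knows the list of live times. Its length $n'$ satisfies $\mathbb En'=NK$.

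**Sets.** To send a $k$-element subset of a known list of length $n'$, cut the list into blocks of length $2^g$. For each selected element write a 1 followed by its $g$-bit offset, and end each block with a 0. This prefix-free code has length

$$k(g+1)+\lceil n'/2^g\rceil.\tag{4}$$

Sets of live times are sent with $g=L$.

## B Proof of Theorem 1

The number of samples is $HN\le2\max(K,\tau)N$. Steps 1, 2, 3 and 5 use $1+2+2+2=7$ sweeps. By Lemma F.1 we have $\mathcal T\subseteq\mathcal U$, so the root determines $\mathcal T$ exactly.

**Error.** If $\|\widehat A-A\|_F\le\lambda/2$, then $\widehat A$ is invertible and $\|\widehat A^{-1}\|\le2/\lambda$. The projection does not increase the distance to $\theta^*$, so $\|\widehat\theta-\theta^*\|\le\frac2\lambda\|\widehat A\theta^*+\widetilde b\|$. Otherwise, $\|\widehat\theta-\theta^*\|\le2R\le\frac{4R}\lambda\|\widehat A-A\|_F$. In both cases,

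$$\|\widehat\theta-\theta^*\|^2\le\frac4{\lambda^2}\|\widehat A\theta^*+\widetilde b\|^2+\frac{16R^2}{\lambda^2}\|\widehat A-A\|_F^2.\tag{5}$$

Apply Lemma F.2 to $\phi_t(\gamma\phi_{t+1}-\phi_t)^\top$, whose Frobenius norm is at most 2. This gives $\mathbb E\|\widehat A-A\|_F^2\le96/N$.

Next apply it to $\phi_t[(\gamma\phi_{t+1}-\phi_t)^\top\theta^*+\overline R_t]$. This vector has norm at most $3R$ and weighted mean $A\theta^*+b=0$. The rounding in step 5 adds an error of norm at most $R/\sqrt N$. Hence

$$\mathbb E\|\widehat A\theta^*+\widetilde b\|^2\le(3\sqrt{24}+1)^2R^2/N\le256R^2/N.$$

Substituting both bounds in (5) proves (2).

**Bits.** Each $\widetilde\rho_t^{(m)}$ has mean one and is independent of $i_t$. By Markov's inequality, for every integer $j$,

$$\mathbb E|\mathcal X_j^{(m)}|\le\frac nH\sum_{i=1}^K2^{-j}\Big(\frac i2\Big)^{-1/M}\le2^{-j}\,\frac{2^{1/M}}{1-1/M}\,Q\le3\cdot2^{-j}Q.\tag{6}$$

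Every set sent in steps 2 and 3 is a subset of $\mathcal U$. By Lemma F.1, every partial product takes one of at most $2+M\ln K$ values. Using (4), these two steps cost $\mathcal O(\mathbb E|\mathcal U|\ln(MK)+N)$ bits per link.

In step 5, each message consists of $d$ integers of magnitude at most $M(|\mathcal T|\sqrt d+1)$. Since $\mathbb E|\mathcal T|=N$, a self-delimiting code and Jensen's inequality give $\mathcal O(d\ln(MdN))$ bits. The seed costs $\mathcal O(\ln\tau+\ln(KN))$ bits. Thus, for either candidate set, steps 1–5 cost

$$\mathcal O\big(\mathbb E|\mathcal U|\ln(MK)+Q+\Gamma\big)\tag{7}$$

bits per link. Finally, (6) and $|\mathcal U_1|\le n'$ give

$$\mathbb E|\mathcal U_1|\le\min(3M,K^{1/M})\,Q\le3Q\ln K.$$

The last step holds because $K^{1/M}\le e$ when $M\ge\ln K$. Substitution in (7) completes the proof. ∎

## C Proof of Theorem 2

The protocol of Lemma F.3 never errs, and $\mathcal T\subseteq\mathcal U_2$ by Lemma F.1. The output is therefore that of Algorithm 1. Each of the $\mathcal O(\log^*K)$ stages of the protocol takes at most $2D$ rounds on the tree, which gives the round bound.

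Given $s_t$, the variables $\widetilde\rho_t^{(m)}$ and $\widetilde\rho_t^{(m')}$ are independent with mean one. If $t\in\mathcal X_j^{(m)}\cap\mathcal X_{-j-1}^{(m')}$, their product is at least $\ell_t^2/2$. Markov's inequality yields

$$\mathbb E\big|\mathcal X_j^{(m)}\cap\mathcal X_{-j-1}^{(m')}\big|\le2N\sum_{i=1}^K\Big(\frac i2\Big)^{-2/M}\le4NK^{1-2/M}\sum_{i=1}^K\frac1i=\mathcal O(LQK^{-1/M}).\tag{8}$$

We now bound the terms of Lemma F.3 for one triple $(m,m',j)$, with $g=2j$. By (6),

$$(2j+1)\,\mathbb E|\mathcal X_j^{(m)}|+4^{-j}\,\mathbb E|\mathcal X_{-j-1}^{(m')}|=\mathcal O\big((j+1)2^{-j}Q\big).$$

The terms $n'/K+L^2+L\ln(n'+2)$ have expectation $\mathcal O(L^2N)$, and $N\le QK^{-1/M}$ because $M\ge2$. Together with (8), the triple costs $\mathcal O((j+1)2^{-j}Q+L^2QK^{-1/M})$ bits.

Each message crosses a given link at most once. Making it self-delimiting for the relays changes its length by a constant factor. Summing over all triples gives

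$$\mathcal O\big(M^2Q(1+L^3K^{-1/M})\big)$$

bits per link. Moreover, (8) implies $\mathbb E|\mathcal U_2|\ln(MK)=\mathcal O\big(M^2QL^2\ln(MK)K^{-1/M}\big)$.

Since $\ln K\le3MK^{1/(3M)}$, both $L$ and $\ln(MK)$ are $\mathcal O(MK^{1/(3M)})$. Both costs are therefore $\mathcal O(M^5Q)$, and (7) completes the proof. ∎

## D Proof of Proposition 2

If $Cv=0$, then $v^\top\phi(s)=0$ for $\mu$-almost every $s$, so $v^\top A=0$ and $v=0$. Hence $C$ and $A_0:=A^\top C^{-1}A$ are negative definite. Put $B=-\gamma\mathbb E[\rho_t\phi_{t+1}\phi_t^\top]=C-A^\top$.

All agents use the same accepted sets. By linearity, the averages $(\overline\theta_k,\overline w_k)$ follow (3) with reward $\overline R_t$. Use the coordinates $z=(x,v)$, where $x=\overline\theta-\theta^*$ and $v=\overline w+C^{-1}Ax$. With $\alpha=\kappa\beta$, the stationary mean update is $z\mapsto(I+\beta G)z$, where

$$Gz=\big(\kappa(A_0x+Bv),\ \ Cv+\kappa C^{-1}A(A_0x+Bv)\big).$$

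There are constants $c_1,c_2>0$, depending only on $A$ and $C$, such that

$$z^\top Gz\le-\kappa c_1\|x\|^2-c_1\|v\|^2+\kappa c_2(\|x\|\|v\|+\|v\|^2).$$

This form is negative definite for small $\kappa>0$. Fix such a $\kappa$, and then fix $\beta>0$ so small that $\|I+\beta G\|\le1-3u$ for some $u\in(0,1/3)$.

Let $e_k=(\mathbb E\|z_k\|^2)^{1/2}$. Condition on the earlier batches and apply Lemma F.2 to the update direction at $z_k$. For a constant $c_3$ depending only on $A$, $C$ and $R$, we obtain

$$e_{k+1}\le(1-3u)e_k+c_3(1+e_k)/\sqrt{N_k}.$$

Choose $N_k=\lceil(c_3/u)^2(1-u)^{-2k}\rceil$. Then $e_{k+1}\le(1-2u)e_k+u(1-u)^k$, and induction gives $e_k\le\max(1,e_0)(1-u)^k$. Let $T$ be the first index at which this bound is at most $\sqrt\epsilon/2$. Then $T=\mathcal O(\ln\epsilon^{-1})$ and $\sum_{k<T}N_k=\mathcal O(1/\epsilon)$. The final rounding adds an error of norm at most $\sqrt\epsilon/2$, so the output is $\epsilon$-accurate.

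The selection bounds in Appendices B and C are linear in $N_k$, apart from $\mathcal O(\ln\tau)$ bits per seed. They therefore sum to the stated bounds. The argument above, applied with the reward of agent $m$ alone, also shows that $\mathbb E\|\theta_T^{(m)}\|^2=\mathcal O(1)$. By Jensen's inequality, the final averaging costs $\mathcal O(d\ln(Md/\epsilon))$ bits per link. ∎

## E Proof of Theorem 3

All hard instances have states $\{-1,+1\}$, initial state $+1$, feature $\phi\equiv1$, discount $\gamma=1-\lambda$ and rewards $R_t^{(m)}=Rs_{t+1}$. Thus $A=-\lambda$. Each family is indexed by $\eta\in[-\lambda/2,\lambda/2]$ and satisfies

$$\theta^*=c_0R\eta/\lambda\quad\text{for a known }c_0\in[1/25,1].\tag{9}$$

In particular, $|\theta^*|\le R$.

**Reduction to Fisher information.** We use the van Trees inequality [20] with the squared-cosine prior. It states that if an observation $V$ has Fisher information $J_V(\eta)$ on an interval of length $\lambda$, then every estimator based on $V$ satisfies

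$$\sup_\eta\mathbb E_\eta(\widehat\eta-\eta)^2\ge\Big(\sup_\eta J_V(\eta)+4\pi^2/\lambda^2\Big)^{-1}.$$

Its regularity conditions hold here. The coins of the algorithm are independent of the trajectory and their law does not depend on $\eta$. The trajectory takes finitely many values, each with a positive probability that is polynomial in $\eta$.

By (9), an $\epsilon$-accurate output estimates $\eta$ with mean square error at most $625/N_\epsilon$. Also, $N_\epsilon/1250\ge80/\lambda^2\ge4\pi^2/\lambda^2$. Hence, whenever $V$ determines the output of some agent,

$$\sup_\eta J_V(\eta)\ge N_\epsilon/1250.\tag{10}$$

**The main family.** Let $p=\rho_{\max}^{-1/M}$. Each agent has actions $\{0,1\}$. Its behavior policy plays 1 with probability $p$, and its target policy always plays 1. The largest global ratio is then $\rho_{\max}$.

Split the agents into $\mathcal M_1=\{1,\dots,\lfloor M/2\rfloor\}$ and its complement $\mathcal M_2$. Put $\bar y=p^{|\mathcal M_1|}$ and $\bar z=p^{|\mathcal M_2|}$, and define

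$$f(a)=\Big(\prod_{m\in\mathcal M_1}a^{(m)}-\bar y\Big)\Big(\prod_{m\in\mathcal M_2}a^{(m)}-\bar z\Big),\qquad P_\eta(s'|s,a)=\frac{1+\eta s'f(a)}2.\tag{11}$$

We have $|f|\le1$ and $\mathbb E_{\pi_b}f=0$. The pairs $(a_t,s_{t+1})$ are i.i.d., and the states after time 0 are uniform, so Assumption 1 holds.

Since $b=R\eta f(1,\dots,1)$, we have $c_0=(1-\bar y)(1-\bar z)$. Both groups contain at least $M/3$ agents, so $\bar y,\bar z\le2^{-1/3}<4/5$. This proves (9).

**Proof of (a).** In the main family, the whole trajectory has Fisher information at most $2n\,\mathbb E_{\pi_b}f^2\le2n\bar y\bar z=2n/\rho_{\max}$. By (10), $n\ge\rho_{\max}N_\epsilon/2500$.

For the mixing term, give each agent a single action and take

$$P_\eta(s'|s)=\Big(1-\frac1\tau\Big)\mathbf 1\{s'=s\}+\frac{1+\eta s'}{2\tau}.$$

The distance to stationarity after $k$ steps is at most $(1-1/\tau)^k$, so Assumption 1 holds. The stationary mean of the state is $\eta$, so (9) holds with $c_0=1$. Each transition probability is at least $1/(4\tau)$ and has derivative $\pm1/(2\tau)$. The Fisher information is thus at most $2n/\tau$, and (10) gives $n\ge\tau N_\epsilon/2500$. Averaging the two bounds proves (a).

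**Proof of (b).** Take agents $u,v$ at distance $D$. Give them the policies of the main family with $p=\rho_{\max}^{-1/2}$, and give every other agent a single action. Use the kernel in (11) with $f(a)=(a^{(u)}-p)(a^{(v)}-p)$. Then (9) holds with $c_0=(1-p)^2$.

After fewer than $D$ rounds, the output of $u$ is a function of the coins, the states, and the actions of agents other than $v$. Since $f$ averages to zero over $a^{(v)}$, the joint law of these variables does not depend on $\eta$. At one of $\eta=\pm\lambda/2$, the mean square error is therefore at least $(c_0R/2)^2\ge R^2/2500>\epsilon$.

**Proof of (c).** Return to the main family. Let $\Pi$ be the transcript of all messages in the network, and let $\omega$ collect all private and shared coins. Let $V$ consist of $\omega$, $\Pi$, the states, and the actions of $\mathcal M_1$. It determines the output of agent 1.

Fix $\eta$. The score of the trajectory is

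$$\Sigma=\sum_t\frac{s_{t+1}f(a_t)}{1+\eta s_{t+1}f(a_t)},\qquad\text{and}\qquad J_V(\eta)=\mathbb E_\eta\big[\mathbb E_\eta[\Sigma|V]^2\big].$$

Given the states, the agents' actions are dependent unless $\eta=0$. We restore independence by an auxiliary randomization. Given the trajectory, *mark* each time $t$ independently with probability $1/\big(2(1+\eta s_{t+1}f(a_t))\big)$. This is at most 1 because $|\eta|\le1/2$. Put

$$S=\sum_{t\text{ marked}}s_{t+1}f(a_t).$$

Then $\Sigma=2\,\mathbb E_\eta[S\,|\,\text{trajectory},\omega]$, so $\mathbb E_\eta[\Sigma|V]=2\,\mathbb E_\eta[S|V]$. Moreover,

$$\mathbb P_\eta(t\text{ marked},\ a_t=a,\ s_{t+1}=s')=\pi_b(a)/4.\tag{12}$$

Let $W$ consist of $\omega$, the states, the marks, and all actions at unmarked times. By (12) and independence over time, given $W$, the marked actions form an array $X$ of independent Bernoulli$(p)$ variables, with one row per agent.

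Given $W$, each message is a function of the sender's row and the earlier messages. Each level set of $\Pi$ is therefore a product of sets of rows, one set per agent. The signs $s_{t+1}$ are also fixed by $W$, so Lemma F.5 applies conditionally on $W$.

Let $X_{\mathcal M_1}$ denote the rows of the first group, and let $\mathsf H$ denote entropy in nats. Since $V$ is a function of $(W,\Pi,X_{\mathcal M_1})$, Jensen's inequality and Lemma F.5 give

$$J_V(\eta)\le4\,\mathbb E_\eta\big[\mathbb E_\eta[S|W,\Pi,X_{\mathcal M_1}]^2\big]\le448\,p^{M-1}\,\mathsf H(\Pi|W).$$

Given $W$, the concatenated messages form a prefix-free code for $\Pi$. Hence $\mathsf H(\Pi|W)\le(\ln2)\,\mathbb E_\eta[\text{bits}]$, and

$$J_V(\eta)\le311\,\rho_{\max}^{-(1-1/M)}\,\mathbb E_\eta[\text{bits}].$$

Since $311\cdot1250<10^6$, comparison with (10) proves (c). ∎

## F Supporting Lemmas

**Lemma F.1.** *For every $t$, each product of $\widetilde\rho_t^{(m)}$ over a subset of the agents is a grid point of size at most $K$. Moreover, $\mathcal T\subseteq\mathcal U_1\cap\mathcal U_2$.*

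*Proof.* Let $K_m$ be the largest local ratio of agent $m$ in state $s_t$. The local ratio has mean one, so $K_m\ge1$. The maximizing actions can occur together, so $\prod_mK_m\le\rho_{\max}$. Rounding gives $\widetilde\rho_t^{(m)}\le e^{1/M}K_m$. Every partial product is therefore at most $e\rho_{\max}\le K$. The grid is closed under multiplication, which proves the first claim.

Let $t\in\mathcal T$. By (1), $\widetilde\rho_t>i_t-1\ge0$, so $t$ is live. Nonzero grid points are at least 1, hence

$$\widetilde\rho_t\ge\max(1,i_t-1)\ge i_t/2=\ell_t^M.$$

Thus the numbers $x_m=\widetilde\rho_t^{(m)}/\ell_t$ have product at least 1. The largest of them, say $x_m$, is at least 1, so $t\in\mathcal U_1$.

Let $j=\lfloor\log_2x_m\rfloor$. Since $1\le x_m\le\sqrt2K$, we have $0\le j\le L$. The other $M-1$ numbers have product at least $2^{-j-1}$. One of them therefore satisfies $x_{m'}\ge2^{-(j+1)/(M-1)}\ge2^{-j-1}$, and $t\in\mathcal U_2$. ∎

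**Lemma F.2.** *Let $h_t=h(s_t,a_t,s_{t+1})$ take values in a Euclidean space, with $\|h\|\le h_{\max}$. Let $\bar h$ be the stationary mean of $\rho_th_t$. From any initial state,*

$$\mathbb E\Big\|\frac1N\sum_{t\in\mathcal T}h_t-\bar h\Big\|^2\le\frac{24h_{\max}^2}N.$$

*Proof.* Let $\psi(s)=\mathbb E[\rho_th_t|s_t=s]$. This is an expectation of $h$ under the target policy, so $\|\psi\|\le h_{\max}$. Its $\mu$-mean is $\bar h$. The error equals

$$\frac1n\sum_t\big(H\mathbf 1\{t\in\mathcal T\}-\rho_t\big)h_t+\frac1n\sum_t\big(\rho_th_t-\psi(s_t)\big)+\frac1n\sum_t\big(\psi(s_t)-\bar h\big).$$

The variable $i_t-F_t$ is uniform on $(0,H)$, and $\widetilde\rho_t\le H$ is unbiased for $\rho_t$. Given the trajectory, the acceptance indicators are therefore pairwise independent with means $\rho_t/H$. Since $\mathbb E\rho_t=1$, the first term has second moment at most $Hh_{\max}^2/n=h_{\max}^2/N$.

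The second term is an average of martingale differences. Since $\mathbb E\rho_t^2\le\rho_{\max}\le H$, its second moment is also at most $h_{\max}^2/N$.

For the third term, let $d_k$ be the $k$-th summand in Assumption 1. Then $\|\mathbb E[\psi(s_{t+k})|s_t]-\bar h\|\le2h_{\max}d_k$, so

$$\mathbb E\langle\psi(s_t)-\bar h,\ \psi(s_{t+k})-\bar h\rangle\le4h_{\max}^2d_k\qquad(k\ge0).$$

Its second moment is thus at most $8h_{\max}^2\tau/n\le8h_{\max}^2/N$. Minkowski's inequality and $(2+\sqrt8)^2<24$ finish the proof. ∎

The next lemma is an asymmetric version of the iterated filtering in [16, 17, 18].

**Lemma F.3.** *Two parties hold subsets $\mathcal X,\mathcal Y$ of a known list of length $n'$, and they know an integer $0\le g\le2L$. There is a private-coin protocol with $\mathcal O(\log^*K)$ messages after which one party knows $\mathcal I=\mathcal X\cap\mathcal Y$ with certainty. Its expected length is*

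$$\mathcal O\big((g+1)|\mathcal X|+2^{-g}|\mathcal Y|+L|\mathcal I|+n'/K+L^2+L\ln(n'+2)\big).$$

*Proof.* We first define a *$q$-filter* for a set $\mathcal Z$ of size $k\ge1$. The sender draws a fresh hash function into $k2^q$ values, such that any two distinct elements collide with probability at most $1/(k2^q)$. Such a function can be described with $\mathcal O(q+\ln(n'+2))$ bits [19]. The sender transmits $k$, the function, and the image of $\mathcal Z$. By (4), this costs

$$(q+2)k+\mathcal O(q+\ln(n'+2))$$

bits. An element *passes* if its hash value lies in the image. Elements of $\mathcal Z$ always pass, and any other element passes with probability at most $2^{-q}$. If $\mathcal Z$ is empty, the sender says so and nothing passes.

Set $g_0=g$, $g_1=1$, and $g_{i+1}=\min(2^{g_i},L)$ for $i\ge1$. Let $r\ge1$ be minimal with $g_{r+1}=L$. Then $r=\mathcal O(\log^*K)$. The sequence $g_1,\dots,g_r$ at least doubles at each step, so $\sum_{i=1}^{r+1}g_i\le3L$.

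Start with $\mathcal Z_{-1}=\mathcal Y$ and $\mathcal Z_0=\mathcal X$. For $i=0,\dots,r$, the holder of $\mathcal Z_i$ sends a $g_i$-filter for it. The other party defines $\mathcal Z_{i+1}$ as the set of elements of $\mathcal Z_{i-1}$ that pass. Finally, $\mathcal Z_{r+1}$ is sent explicitly, using at most $(L+1)|\mathcal Z_{r+1}|+n'/K+1$ bits.

The even-indexed sets lie between $\mathcal I$ and $\mathcal X$, and the odd-indexed sets lie between $\mathcal I$ and $\mathcal Y$. Hence $\mathcal Z_i\cap\mathcal Z_{i+1}=\mathcal I$ for all $i$, and the last receiver learns $\mathcal I$.

It also follows that $z_i=\mathbb E|\mathcal Z_i\setminus\mathcal I|$ satisfies $z_{i+1}\le2^{-g_i}z_{i-1}$. In particular, $z_0\le|\mathcal X|$ and $z_1\le2^{-g}|\mathcal Y|$. For $i\ge1$ we have $z_{i+1}\le z_{i-1}/2$ and $g_{i+1}z_{i+1}\le z_{i-1}$. Therefore

$$\sum_{i=1}^{r+1}g_i\,\mathbb E|\mathcal Z_i|\le3L|\mathcal I|+z_1+\sum_{i=0}^{r-1}z_i\le3L|\mathcal I|+3(z_0+z_1).$$

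Adding the first filter and the overhead of the $r+2=\mathcal O(L)$ messages proves the bound. ∎

The following inequality is due to Jayram [14]. We include a proof of the form we need.

**Lemma F.4.** *Let $u_1,\dots,u_M$ be nonnegative random variables such that $U_{\mathcal J}=\prod_{m\in\mathcal J}u_m$ has mean one for every $\mathcal J\subseteq\{1,\dots,M\}$. Put $\Delta(\mathcal J)=\mathbb E(\sqrt{U_{\mathcal J}}-1)^2$. Then $\Delta(\mathcal J)\le4\sum_{m\in\mathcal J}\Delta(\{m\})$.*

*Proof.* Let $\mathcal J_1,\dots,\mathcal J_k$ be disjoint, with $k$ even, and let $v_i=\sqrt{U_{\mathcal J_i}}-1$. For $i\ne j$,

$$\mathbb E(v_i-v_j)^2=2-2\,\mathbb E\sqrt{U_{\mathcal J_i\cup\mathcal J_j}}=\Delta(\mathcal J_i\cup\mathcal J_j).$$

Since $\sum_{i<j}(v_i-v_j)^2\le k\sum_iv_i^2$, we get $\sum_{i<j}\Delta(\mathcal J_i\cup\mathcal J_j)\le k\sum_i\Delta(\mathcal J_i)$.

A uniformly random perfect matching contains each pair with probability $1/(k-1)$. Hence the sets can be merged in pairs while multiplying the sum of their $\Delta$-values by at most $k/(k-1)$. Start from the singletons of $\mathcal J$, padded with empty sets to a power of two, and merge repeatedly. The total factor is at most $\prod_{i\ge1}(1-2^{-i})^{-1}<4$. ∎

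The last lemma is the core of the bit lower bound. Its right side does not depend on the number of samples.

**Lemma F.5.** *Let $X=(X_{m,t})$ be a finite array of independent Bernoulli$(p)$ variables with rows $X_1,\dots,X_M$. Let $\Pi$ be a function of $X$ whose level sets are products of sets of rows. For fixed signs $e_t\in\{\pm1\}$ and $f$ as in (11), put $S=\sum_te_tf(X_{1,t},\dots,X_{M,t})$. Then*

$$\mathbb E\big[\mathbb E[S\,|\,\Pi,X_{\mathcal M_1}]^2\big]\le112\,p^{M-1}\,\mathsf H(\Pi).$$

*Proof.* By the product structure, the rows remain independent given $\Pi$.

*Step 1: reduction to single columns.* Write

$$Y_t=\prod_{m\in\mathcal M_1}X_{m,t},\qquad Z_t=\prod_{m\in\mathcal M_2}X_{m,t},\qquad f_t=(Y_t-\bar y)(Z_t-\bar z).$$

Let $\mathcal G_t$ be generated by $\Pi$, the entries of $\mathcal M_1$ at times *before* $t$, and the entries of $\mathcal M_2$ at times *after* $t$. The rows are also independent given $\mathcal G_t$. Put

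$$q_{m,t}=\mathbb E[X_{m,t}|\mathcal G_t]=\begin{cases}\mathbb E[X_{m,t}|\Pi,X_{m,<t}],&m\in\mathcal M_1,\\ \mathbb E[X_{m,t}|\Pi,X_{m,>t}],&m\in\mathcal M_2.\end{cases}$$

Define

$$\widehat Y_t=\prod_{m\in\mathcal M_1}q_{m,t},\qquad \widehat Z_t=\prod_{m\in\mathcal M_2}q_{m,t},\qquad \xi_t=Y_t-\widehat Y_t,\qquad \zeta_t=Z_t-\widehat Z_t.$$

Given $\Pi$, the $\xi_t$ are forward martingale differences of the first group. The $\zeta_t$ are backward martingale differences of the second group, and the two groups are independent. In particular, $\mathbb E[\xi_t\zeta_t|\Pi,X_{\mathcal M_1}]=0$.

For $t'\ne t$,

$$\mathbb E[f_{t'}\,\xi_t\zeta_t|\Pi]=\mathbb E[(Y_{t'}-\bar y)\xi_t|\Pi]\cdot\mathbb E[(Z_{t'}-\bar z)\zeta_t|\Pi]=0.$$

Indeed, the first factor vanishes if $t'<t$, and the second vanishes if $t'>t$. In the same way, $\mathbb E[\xi_{t'}\zeta_{t'}\xi_t\zeta_t]=0$. Also $\mathbb E[f_{t'}f_t]=0$, since the columns are independent and $f_t$ is centered. The variables $f_t-\xi_t\zeta_t$ are therefore orthogonal. By Jensen's inequality,

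$$\mathbb E\big[\mathbb E[S|\Pi,X_{\mathcal M_1}]^2\big]\le\mathbb E\Big(\sum_te_t(f_t-\xi_t\zeta_t)\Big)^2=\sum_t\mathbb E(f_t-\xi_t\zeta_t)^2.\tag{13}$$

*Step 2: one column.* Fix $t$ and drop it from the notation. We have

$$f-\xi\zeta=(\widehat Y-\bar y)(Z-\bar z)+\xi(\widehat Z-\bar z).$$

Given $\mathcal G$, the variable $\xi$ is centered and independent of $Z$, so the two terms are orthogonal. Moreover, $\mathbb E[(Z-\bar z)^2|\mathcal G]\le\widehat Z+\bar z$ and $\mathbb E[\xi^2|\mathcal G]\le\widehat Y$.

Put $x_1=(\widehat Y/\bar y)^{1/2}$ and $x_2=(\widehat Z/\bar z)^{1/2}$. Since $\widehat Y^{1/2}+\bar y^{1/2}\le2$, we have $(\widehat Y-\bar y)^2\le4\bar y(x_1-1)^2$. Likewise, $(\widehat Z-\bar z)^2\le4\bar z(x_2-1)^2$. Using $\bar y\bar z=p^M$, we obtain

$$\begin{aligned}\mathbb E[(f-\xi\zeta)^2|\mathcal G]&\le4p^M\big[(x_1x_2-x_2)^2+(x_1-1)^2+(x_1x_2-x_1)^2\big]\\&\le4p^M\big[4(x_1x_2-1)^2+3(x_1-1)^2+2(x_2-1)^2\big].\end{aligned}$$

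Let $u_m=q_m/p$. For every set $\mathcal J$ of agents, conditional independence gives

$$\mathbb E\prod_{m\in\mathcal J}q_m=\mathbb E\prod_{m\in\mathcal J}X_m=p^{|\mathcal J|}.$$

Lemma F.4 therefore applies to $u_1,\dots,u_M$. Using it for $\{1,\dots,M\}$, $\mathcal M_1$ and $\mathcal M_2$ gives

$$\mathbb E(f-\xi\zeta)^2\le4p^M\cdot28\sum_m\mathbb E(\sqrt{u_m}-1)^2=112\,p^{M-1}\sum_m\mathbb E(\sqrt{q_m}-\sqrt p)^2.\tag{14}$$

*Step 3: summation.* Squared Hellinger distance is bounded by relative entropy, so $(\sqrt q-\sqrt p)^2\le\mathrm{KL}(\mathrm{Ber}(q)\,\|\,\mathrm{Ber}(p))$. The entries of a row are independent. The chain rule for mutual information $\mathsf I$, taken forward for $m\in\mathcal M_1$ and backward for $m\in\mathcal M_2$, gives

$$\sum_t\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(q_{m,t})\,\|\,\mathrm{Ber}(p)\big)=\mathsf I(X_m;\Pi).$$

Finally, the rows are independent, so $\sum_m\mathsf I(X_m;\Pi)\le\mathsf I(X;\Pi)=\mathsf H(\Pi)$. Combining this with (13) and (14) proves the lemma. ∎
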